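# Tight Regret Limits for Unprojected Importance Weight Aware Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance weight aware update moves a linear predictor along the current example, so its only freedom is the length of the step. We determine how small the worst-case regret can be made by choosing that length. We treat hinge and squared loss, with unit feature vectors in dimension at least two, bounded labels, comparators in the unit ball, and no projection step.

With unit importance weights, every polynomially decaying learning rate has linear regret. Hence the $O(\sqrt T)$ and $O(\log T)$ guarantees stated by Karampatziakis and Langford fail for the update as they define it. The best schedule that depends on neither the data nor the horizon has regret $T/\ln T$ for hinge loss and $4T/\ln^2T$ for squared loss, with exact constants in the limit superior. If the step may depend arbitrarily on the data, the best guarantee valid at all horizons is $\Theta(\sqrt T\log T)$.

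With a known horizon and importance weights $h_t\in[1,H]$, the optimal ratio of hinge regret to $(\sum_t h_t^2)^{1/2}$ is $\Theta(\min\{1+\log H,T^{1/3}\})$. For squared loss with unbounded weights it is $\Theta(T^{2/5})$. All the upper bounds are attained by updates that never overshoot the label.

## 1 INTRODUCTION

Many online learners for linear models add a multiple of the current feature vector to their weights. Gradient descent has this form, as do passive-aggressive updates [4] and implicit updates [11]. Karampatziakis and Langford [9] choose the multiple by following the gradient flow of the current loss for a time proportional to the importance weight. For hinge and squared loss their update has a closed form and is *safe*: it never moves the prediction past the label.

Their regret guarantee [9, Theorem 3] concerns squared loss with unit features and unit importance weights. It states a regret of $O(\sqrt T)$ for the learning rate $1/\sqrt t$ and $O(\log T)$ for the learning rate $1/t$. The first claim is derived from Zinkevich's analysis [17], which needs a bounded domain, although the algorithm has no projection. The second treats squared loss as strongly convex, which is true in the prediction but not in the weight vector. One might hope that safety makes up for the missing projection, or that a better choice of step does.

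We show that neither is the case, and we find the best guarantees available. Table 1 lists them. For comparison, a learner that may project onto the unit ball has regret $O(\sqrt{V_T})$, where $V_T=\sum_{t\le T}h_t^2$, without knowing the horizon or the weights [16]. With a preconditioner it has regret $O(d\log T)$ on unweighted squared loss [7]. The gaps in the table are therefore the cost of moving only along the example.

**Table 1: Worst-case regret.** The first three rows use unit weights. The second and third are in the sense of the limit superior over $T$.

| Choice of step | Hinge | Squared |
|---|---|---|
| Learning rate $\sim ct^{-\alpha}$, with $c,\alpha>0$ | $\Omega(T)$ | $\Omega(T)$ |
| Best schedule, horizon unknown | $T/\ln T$ | $4T/\ln^2T$ |
| Best data-dependent rule, horizon unknown | $\Theta(\sqrt T\log T)$ | $\Theta(\sqrt T\log T)$ |
| Best data-dependent rule, horizon known, weights in $[1,H]$ | $\Theta(\min\{1+\log H,T^{1/3}\})\sqrt{V_T}$ | $\Theta(T^{2/5})\sqrt{V_T}$ for $H=\infty$ |

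The strongest analysis of the updates of [9] that we know is by Chen and Orabona [3]. For a constant learning rate and a class of smooth losses, they prove a regret bound at least as good as that of gradient descent. A constant rate tuned to the horizon gives $O(\sqrt T)$ regret on unweighted squared loss [2]. Our results are consistent with both.

The closest negative result is due to Orabona and Pál [14]. They show that unprojected gradient descent with rate $1/\sqrt t$ can have regret $T^{3/2}/20$ on linear losses. Fang et al. [5] repair this by shrinking the iterate toward its starting point. We borrow from [14] the idea of pushing the iterate out while the rate is large and pulling it back once the rate is small. Linear losses reward unbounded predictions, however, and safe updates never chase such predictions. Our constructions use bounded labels, cover every schedule and every data-dependent rule, and have matching upper bounds. Streeter and McMahan [16] give a different lower bound for nonincreasing global learning rates, on domains whose diameter grows with $T$. That least-mean-squares weights can drift on bounded data is classical [15].

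Section 2 sets up the problem. Section 3 treats schedules, Section 4 treats arbitrary step rules, and Section 5 gives a safe rule that matches the bounds of Section 4. Section 6 concludes. The longer proofs are in the appendix.

## 2 PROBLEM SETTING

The learner receives examples $(x_t,y_t,h_t)$, where $x_t\in\mathbb R^d$, $d\ge2$, $\|x_t\|=1$, and $h_t\ge1$ is an importance weight. It predicts $p_t=w_t^\top x_t$. The loss is either the hinge loss $\ell(p,y)=\max(0,1-yp)$ with $y\in\{-1,1\}$, or the squared loss $\ell(p,y)=(p-y)^2$ with $|y|\le1$. The regret against $u$ is
$$
R_T(u)=\sum_{t=1}^T h_tr_t,\qquad r_t=\ell(p_t,y_t)-\ell(u^\top x_t,y_t).
$$
We write $R_T$ for the supremum of $R_T(u)$ over $\|u\|\le1$ and all sequences with unit weights.

A **step rule** is a learner of the form
$$
w_1=0,\qquad w_{t+1}=w_t+s_tx_t,
$$
where $s_t$ is any real function of the first $t$ examples. Its sign and size are unrestricted, as is the memory used to compute it.

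A **schedule** is a sequence $(a_t)$ fixed in advance. It defines the following step rule for unit weights:
$$
\begin{aligned}
\text{hinge:}\quad&s_t=y_t\min\{a_t,\ell(p_t,y_t)\},&&a_t\ge0,\\
\text{squared:}\quad&s_t=a_t(y_t-p_t),&&0\le a_t\le1.
\end{aligned}
$$
The update of [9] with learning rate $\eta_t$ has $a_t=\eta_t$ for hinge loss and $a_t=1-e^{-\eta_t}$ for squared loss. The latter is the convention in the proof of their Theorem 3. Implicit updates are also covered: they are the same for hinge loss, and have $a_t=\eta_t/(1+\eta_t)$ for squared loss.

### 2.1 Why Safety Is Not Enough

In one dimension a safe update keeps $|w_t|\le1$. In two dimensions the adversary can choose the angle between $x_t$ and $w_t$. It can therefore make $p_t$ equal to any number $p$ with $|p|\le\|w_t\|$. We say that it *plays* $p$ when it does so with the label $y_t=1$.

Write $E_t=\|w_t\|^2$. Then
$$
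E_{t+1}-E_t=2s_tp_t+s_t^2. \tag{1}
$$
Playing $p\in(0,1)$ increases the norm and gives negative regret against $u=0$. Playing $p<0$ spends the norm and gives positive regret. The change in norm scales with the learning rate, while the regret does not. A decaying rate thus lets the adversary recover more regret than it gave away.

## 3 A FRAMEWORK FOR ANALYZING SCHEDULES

We describe a move by a number $v$ for which $E_{t+1}-E_t\ge2a_tv$, and write $\psi(v)$ for its regret against zero.

For hinge loss and $v\le1-a_t$, the adversary plays $v$, and $\psi(v)=-v$.

For squared loss and $v\le1/4$, it plays the root $p\le1/2$ of $p(1-p)=v$. Then $\psi(v)=p^2-2p=-2v-p^2$. Since $p=v+p^2$ and $|p|\le2|v|$,
$$
\psi(v)\ge-2v-v^2-24|v|^3\qquad(-1\le v\le1/4). \tag{2}
$$

**Lemma 1.** *If $\sum_ta_t<\infty$, then $R_T\ge T/4-O(1)$. Otherwise, for every $P\ge1$, all sufficiently large $t_0$ have the following properties.*

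*(a) For every $T\ge t_0$,*
$$
R_T\ge\tfrac12\sum_{t_0<t\le T}\min(a_t,1)-t_0.
$$

*(b) Let $t_0<t_1<\dots<t_n\le T$ and $v_1\ge\dots\ge v_n\ge-P$. Assume $v_i\le1-a_{t_i}$ for hinge loss and $v_i\le1/4$ for squared loss. If $\sum_i a_{t_i}v_i\ge0$, then*
$$
R_T\ge\sum_i\psi(v_i)-t_0.
$$

*Proof.* In the summable case, choose $t_0$ with $\sum_{t>t_0}a_t\le1/2$ and play $0$ for $t_0$ rounds. Then repeat one example $(x,1)$ with $x\perp w_{t_0+1}$. The predictions stay in $[0,1/2]$, so each costs at least $1/4$, while $u=x$ pays nothing.

In the other case, begin by playing $\min(1/2,\|w_t\|)$. Then $s_t\ge\min(a_t,1)/2$. By (1), the predictions are nondecreasing and eventually positive, and $E_t\to\infty$. Take any $t_0$ with $E_{t_0+1}\ge P^2$. The regret against zero so far is at least $-t_0$.

For (a), continue by playing $-\min(a_t,2)/2$ for hinge loss and $-a_t/(2-a_t)$ for squared loss. In both cases $|p_t|\le1$ and $s_t=-2p_t$, so the norm is unchanged. Each round has regret at least $\min(a_t,1)/2$.

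For (b), make move $v_i$ in round $t_i$ and play $0$ in the other rounds. Those other rounds have zero regret and do not decrease the norm. The partial sums of $a_{t_i}v_i$ first rise and then fall to a nonnegative value, so they are all nonnegative. Hence $E_t\ge P^2$ throughout. Every required prediction has absolute value at most $P$, so it can be played. ∎

We call the sequence $(v_i)$ a *plan* and $\sum_i\psi(v_i)$ its *value*. A plan is *feasible* if $\sum_i a_{t_i}v_i\ge0$.

### 3.1 Polynomial Decay

**Theorem 1.** *For either loss, if $a_t\sim ct^{-\alpha}$ with $c,\alpha>0$, then $R_T=\Omega(T)$. In particular, this holds for the unprojected update of [9] with $\eta_t=1/\sqrt t$ or $\eta_t=1/t$.*

*Proof.* If $\alpha>1$, the schedule is summable. Otherwise apply Lemma 1 with $P=1$, taking $t_0$ so large that $a_t\le3/4$ afterwards. Put $B_n=\sum_{i\le n}a_{t_0+i}$.

Given $\kappa>1$, choose $\beta\in(0,1/4]$ with $\kappa\beta\le1$ and $\epsilon:=\psi(\beta)+\psi(-\kappa\beta)>0$. This is possible because $\psi(0)=0$ and $\psi'(0)<0$. The plan with $n$ copies of $\beta$ followed by $n$ copies of $-\kappa\beta$ shows that
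$$
\kappa(B_{2n}-B_n)\le B_n\quad\Longrightarrow\quad R_T\ge\epsilon n-t_0\ \text{ for all }T\ge t_0+2n. \tag{3}
$$
Since $B_{2n}/B_n\to2^{1-\alpha}<2$, some $\kappa>1$ satisfies the hypothesis for all large $n$. ∎

Every prediction in this construction lies in $[-1,1]$, so clipping predictions to the label range does not help.

### 3.2 The Best Schedule

By Lemma 1(a), a schedule with small regret must become small on average. By Lemma 1(b), it must do so slowly. The next theorem gives the exact balance, and it does not assume that the schedule is monotone.

**Theorem 2.** *Minimizing over all schedules,*
$$
\min_{(a_t)}\limsup_{T\to\infty}\frac{R_T}{T/\ln T}=1\quad\text{(hinge)},\qquad
\min_{(a_t)}\limsup_{T\to\infty}\frac{R_T}{T/\ln^2T}=4\quad\text{(squared)}.
$$
*The minima are attained by*
$$
a_t=\frac1{\ln^k(t+15)\,\ln\ln(t+15)}, \tag{4}
$$
*with $k=1$ for hinge loss and $k=2$ for squared loss.*

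Appendix A proves the lower bounds and Appendix B the upper bounds. The extra logarithm for squared loss comes from curvature. The term $-v^2$ in (2) makes the adversary's profit quadratic in the relative decay of the rate, whereas for hinge loss it is linear.

## 4 LIMITS OF ALL STEP RULES

A data-dependent rule can notice that its norm is growing and refuse to move. We show that refusing also incurs regret.

The lower bounds of this section extend to the expected regret of randomized rules with integrable steps, on sequences fixed in advance. Indeed, $\mathbb E w_t$ is then a deterministic step rule, and by convexity its loss is no larger.

### 4.1 Forcing the Norm to Grow

**Lemma 2.** *Fix a step rule and the importance weights. Divide the first rounds into $k$ consecutive blocks whose total weights satisfy $W_{j+1}=33W_j$. Call block $j$ good if, at its end, the regret against every $\|u\|\le1$ is less than $W_j/16$. There is a sequence of examples after which $\|w\|$ is at least one sixth of the number of good blocks.*

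*Proof.* Work in a plane, and put
$$
x(\theta)=(\cos\theta,\sin\theta),\qquad \nu(\theta)=(\sin\theta,-\cos\theta).
$$
The adversary presents $(x(\theta),1)$, starting from $\theta=0$. Before each round, if $w^\top x(\theta)>1/2$, it increases $\theta$ to the first angle at which $w^\top x(\theta)=1/2$. Thus every prediction is at most $1/2$ and every loss is at least $1/4$.

Consider $\zeta=w^\top\nu(\theta)$. The learner's steps are orthogonal to $\nu(\theta)$, so they leave $\zeta$ unchanged. While the adversary turns,
$$
\frac{d\zeta}{d\theta}=w^\top x(\theta)\ge\frac12.
$$
Therefore $\|w\|\ge\zeta\ge\theta/2$ at all times.

Suppose that $\theta$ increases by at most $1/3$ during block $j$, and let $u$ be the first feature vector of the block. The loss of $u$ is at most $1-\cos(1/3)\le1/18$ on each example of the block. It is at most $4$ on the earlier examples, whose total weight is at most $W_j/32$. So the regret at the end of the block is at least
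$$
W_j\left(\tfrac14-\tfrac1{18}-\tfrac18\right)>\frac{W_j}{16}.
$$
Every good block therefore adds at least $1/3$ to $\theta$. ∎

### 4.2 Converting the Norm into Regret

The next lemma uses the familiar fact that many small projections change a norm very little. The same fact drives known constructions for products of projections, such as [10].

**Lemma 3.** *Suppose $\|u\|\le1/2$ and the current iterate of a step rule satisfies $\|w-u\|\ge\rho$. For any $n\ge1$ and any weight $h$, there are $n$ further examples of weight $h$ on which the regret against $u$ is at least $h\rho\sqrt n$. For squared loss it is also at least $h\rho^2$.*

*Proof.* In each round use the label $1$ and a unit vector $x$ with $(w-u)^\top x=-\rho/\sqrt n$. A step along $x$ preserves the component of $w-u$ orthogonal to $x$. It therefore decreases $\|w-u\|^2$ by at most $\rho^2/n$, and a suitable $x$ exists in all $n$ rounds.

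For hinge loss, $r_t=\rho/\sqrt n$. For squared loss,
$$
r_t=2(1-u^\top x)\frac{\rho}{\sqrt n}+\frac{\rho^2}{n}\ge\frac{\rho}{\sqrt n}+\frac{\rho^2}{n}.\qquad∎
$$

### 4.3 Unknown Horizon

**Theorem 3.** *For either loss, every step rule satisfies $R_T\ge\sqrt T/2$ for all $T$, and*
$$
\limsup_{T\to\infty}\frac{R_T}{\sqrt T\ln T}\ge\frac1{42}.
$$
*There is a safe step rule with $R_T=O(\sqrt T\log T)$.*

*Proof.* The first claim is Lemma 3 with $w=0$ and $\|u\|=1/2$.

For the second, we may assume $R_T\le\sqrt T\ln T$ for all large $T$. Apply Lemma 2 with unit weights and blocks of lengths $33,33^2,\dots,33^k$. All but $O(1)$ of them are good, so $\|w\|\ge k/6-O(1)$. The regret against zero so far is at least $-2\cdot33^k$.

Now apply Lemma 3 with $u=0$ and $n=33^{2k}$. The total regret is at least $(k/6-O(1))33^k$, at a time $T=(1+o(1))33^{2k}$. The claim follows because $12\ln33<42$. The upper bound is proved in Section 5. ∎

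The first claim applies even to a rule designed for one particular $T$. So no choice of step gives logarithmic regret for squared loss.

### 4.4 Importance Weights

Large weights produce the geometrically growing blocks of Lemma 2 in few rounds. They therefore hurt even a learner that knows the horizon. Define
$$
C(T,H)=\inf_{\text{step rules}}\ \sup\ \frac{R_T(u)}{\sqrt{V_T}}.
$$
The supremum is over $\|u\|\le1$ and sequences of $T$ examples with weights in $[1,H]$. The rule may depend on $T$ and $H$, and $H=\infty$ means that the weights have no upper bound.

**Theorem 4.** *With absolute implied constants, for all $T\ge1$,*
$$
\begin{aligned}
C(T,H)&=\Theta\big(\min\{1+\ln H,\ T^{1/3}\}\big)&&\text{for hinge loss and }1\le H\le\infty,\\
C(T,\infty)&=\Theta(T^{2/5})&&\text{for squared loss}.
\end{aligned}
$$
*Safe rules attain both upper bounds.*

Appendix C proves the lower bounds, and the next section gives the upper bounds.

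## 5 A SAFE RULE THAT ATTAINS THE LIMITS

The rule maintains a reference vector $\bar w_t=S_t/N_t$ by dual averaging [13], with an adaptive scale in the style of [6, 14]. An increment of $S_t$ lies along the current example, so the learner can copy it. An increase of $N_t$ shrinks the reference, which the learner cannot copy. Instead it corrects the discrepancy by a partial Kaczmarz step [8] whenever the current example shows that discrepancy to be harmful. Keeping $N_t\ge\|S_t\|$ makes the total shrinkage logarithmic.

Let $\xi_t$ be the direction that reduces the loss, and let $g_t$ be the distance to zero loss:
$$
\begin{aligned}
\text{hinge:}\quad&\xi_t=y_tx_t,&&g_t=\max(0,1-y_tp_t),\\
\text{squared:}\quad&\xi_t=\operatorname{sign}(y_t-p_t)x_t,&&g_t=|y_t-p_t|,
\end{aligned}
$$
where $\operatorname{sign}(0)=1$. The rule has three parameters:

- a nondecreasing floor $\Lambda_t\ge2\sqrt{V_t}$;
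- a cap $M$, possibly infinite, that is at least every $\Lambda_t$;
- retained weights $\hat h_t\in\{0,h_t\}$.

Both $\Lambda_t$ and $\hat h_t$ may depend on $h_1,\dots,h_t$.

> **Algorithm 1: Safe Tracking**
>
> Set $w_1=S_1=0$ and $N_0=0$. In round $t$, after predicting with $w_t$:
>
> 1. Set $N_t=\max\{N_{t-1},\Lambda_t,\min(\|S_t\|,M)\}$ and $\bar w_t=S_t/N_t$.
> 2. Set $m_t=\max\{0,\xi_t^\top(\bar w_t-w_t)\}$.
> 3. For hinge loss, set $\sigma_t=\min\{1,\,g_t/(h_t/N_t+m_t)\}$ and $\mu_t=\sigma_tm_t$.
>    For squared loss, set $\sigma_t=\min\{1,g_t/2\}$ and $\mu_t=\min\{m_t,g_t/2\}$.
> 4. With $z_t=\sigma_t\hat h_t\xi_t$, set $S_{t+1}=S_t+z_t$ and $w_{t+1}=w_t+z_t/N_t+\mu_t\xi_t$.

The step points along $\xi_t$. Its length is at most $g_t$ for hinge loss. For squared loss it is at most $3g_t/4$, because $h_t/N_t\le1/2$. Each step is therefore safe, and equals the update of [9] at some data-dependent learning rate $\eta_t\ge0$. We do not claim that the choice of this rate is invariant to splitting an example. If $\|S_t\|^2$ is maintained incrementally, a round takes time proportional to the number of nonzero features.

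**Theorem 5.** *Let*
$$
K=\sum_{t\le T}(h_t-\hat h_t),\qquad J=\min\Big\{\tfrac32\ln\frac{N_T}{N_1},\ \sum_{t\le T}\frac{\hat h_t}{N_t}\Big\}.
$$
*If $M=\infty$, then for all $\|u\|\le1$ Algorithm 1 satisfies*
$$
\begin{aligned}
\text{hinge:}\quad&R_T(u)\le\Lambda_T+2K+(2J+1)\sqrt{V_T},\\
\text{squared:}\quad&R_T(u)\le4\Lambda_T+8K+4J\sqrt{V_T}+6J^2\max_{t\le T}h_t.
\end{aligned}
$$
*The hinge bound also holds for finite $M$ if $K=0$.*

Appendix D contains the proof. Three choices of parameters give the upper bounds of Theorems 3 and 4.

**Unit weights, unknown horizon.** Take $\Lambda_t=2\sqrt t$, $M=\infty$ and $\hat h_t=1$. Then $K=0$, $N_1=2$ and $N_T\le2T$. Hence $J\le\frac32\ln T$, and the regret is $O(\sqrt T\log T)$ for both losses.

**Bounded weights, hinge loss.** Take $\Lambda_t=2\sqrt{T+V_t}$, $M=2\sqrt{T(1+H^2)}$ and $\hat h_t=h_t$. Then $\Lambda_T\le2\sqrt{2V_T}$ and $N_T/N_1\le\sqrt{1+H^2}$. The ratio $R_T(u)/\sqrt{V_T}$ is $O(1+\ln H)$.

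**Unbounded weights.** For $f\ge1$, take $\Lambda_t=2f\sqrt{V_t}$ and $M=\infty$. Set $\hat h_t=h_t$ if $h_t\le\sqrt{V_t}/f$, and $\hat h_t=0$ otherwise. Since $h_t^2/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$,
$$
\sum_{t\le T}h_t^2/\sqrt{V_t}\le2\sqrt{V_T}. \tag{5}
$$
A discarded weight satisfies $h_t\le fh_t^2/\sqrt{V_t}$, so $K\le2f\sqrt{V_T}$. Also $J\le T/(2f^2)$. The ratio is thus $O(f+T/f^2)$ for hinge loss and $O(f+T/f^2+T^2/f^4)$ for squared loss. Choose $f=T^{1/3}$ and $f=T^{2/5}$ respectively.

## 6 CONCLUSIONS

Safety controls the prediction on the current example, but it does not control the weight vector. For hinge and squared loss, this makes every horizon-independent schedule nearly linear in regret at infinitely many horizons. Data-dependent steps recover all but a factor $\log T$ on unweighted data. With unbounded importance weights, the unavoidable factor is polynomial in $T$.

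These results concern adversarial sequences, and they do not contradict the experiments of [9]. On a fixed finite dataset, safe updates are relaxed projections onto finitely many hyperplanes, so their iterates stay bounded by a theorem of Meshulam [12]; see also [1]. Our lower bounds also do not apply to projection, to shrinkage such as the regularization step of [9], or to per-coordinate learning rates. We have not determined the constants in Theorems 3 and 4, or the dependence on finite $H$ for squared loss.

# APPENDIX

## A LOWER BOUNDS FOR SCHEDULES

We prove the lower bounds of Theorem 2 by contradiction. In each case the assumed regret is $o(T)$, so the schedule is not summable and both parts of Lemma 1 apply.

### A.1 Hinge Loss

Suppose $\limsup_T R_T\ln T/T<c<1$. Choose $\gamma\in(0,1/2)$ so small that
$$
c':=c\,\frac{1+2\gamma}{1-\gamma}<1,
$$
and take $t_0$ from Lemma 1 with $P=2/\gamma$.

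Let $t_1<t_2<\cdots$ be the rounds after $t_0$ with $a_t\le\gamma$. By Lemma 1(a), only $o(T)$ of the first $T$ rounds are omitted, so $t_n=(1+o(1))n$. Put $b_i=a_{t_i}$ and $\bar b_n=\frac1n\sum_{i\le n}b_i$. Lemma 1(a) also shows that
$$
F_n:=\bar b_n\ln n\quad\text{is bounded}. \tag{6}
$$

For large $n$, let $m=\lceil\gamma n\rceil$ and $\theta=c'/\ln n$. Consider the plan with $n$ copies of $1-\gamma$ followed by $m$ copies of $-(1-\gamma)(1+\theta)n/m$. Its entries are in the range allowed by Lemma 1(b). Its value is
$$
(1-\gamma)\theta n=c(1+2\gamma)\frac n{\ln n},
$$
which exceeds $R_{t_{n+m}}+t_0$ for large $n$. So the plan is infeasible, which means
$$
\sum_{i=n+1}^{n+m}b_i>\frac{m\bar b_n}{1+\theta}\ge(1-\theta)m\bar b_n.
$$
In particular, $\bar b_n$ is eventually positive.

Put $z=m/((n+m)\ln n)$. The last inequality gives $\bar b_{n+m}\ge(1-c'z)\bar b_n$. Also $\ln(n+m)\ge\ln n+m/(n+m)=(1+z)\ln n$. For large $n$ it follows that
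$$
F_{n+m}\ge(1-c'z)(1+z)F_n\ge\Big(1+\frac{1-c'}2z\Big)F_n.
$$
Iterate $n\mapsto n+\lceil\gamma n\rceil$ from a large starting value. At the $j$th iteration $\ln n=O(j)$, so $z=\Omega(1/j)$. The product of the factors diverges, which contradicts (6). ∎

### A.2 Squared Loss

Suppose $\limsup_T R_T\ln^2T/T<c^2$ with $0<c<2$. Take $t_0$ from Lemma 1 with $P=1$, and put $b_i=a_{t_0+i}$ and $B_n=\sum_{i\le n}b_i$. Lemma 1(a) gives
$$
B_n=O(n/\ln^2n). \tag{7}
$$

For squared loss, the derivation of (3) applies to every nonsummable schedule. Since $R_T=o(T)$, every $\kappa>1$ satisfies $B_{2n}\ge(1+1/\kappa)B_n$ for all large $n$. The sequence $B_n$ is nondecreasing and eventually positive, so
$$
B_n\ge n^{1-o(1)}. \tag{8}
$$

We now sharpen this estimate. For $i\le n$, let $\phi_i=\sum_{j=i}^n1/j$, and note that $\phi_i\le1+\ln(n/i)$. Exchanging sums gives
$$
\sum_i\phi_i=n,\qquad
\sum_i\phi_i^2=\sum_{j,l\le n}\frac1{\max(j,l)}\le2n,\qquad
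\sum_i b_i\phi_i=Q_n:=\sum_{j\le n}\frac{B_j}j.
$$
Set $\beta=c/\ln n$ and $v_i=\beta(\phi_i-1)-\beta^2$. Then
$$
\sum_iv_i=-\beta^2n,\qquad \sum_iv_i^2\le(\beta^2+\beta^4)n,\qquad \sum_i|v_i|^3=O(\beta^3n).
$$
The last estimate uses $\sum_{i\le n}(2+\ln(n/i))^3=O(n)$.

Use the plan $\tilde v_i=\min(v_i,1/4)$. It is nonincreasing, and its entries are at least $-1$ for large $n$. The right side of (2) is decreasing for $v\ge0$, so the value of the plan is at least
$$
\sum_i\big(-2v_i-v_i^2-24|v_i|^3\big)\ge(1-o(1))\frac{c^2n}{\ln^2n}.
$$
This exceeds $R_{t_0+n}+t_0$ for large $n$, so the plan is infeasible.

Truncation affects only indices with $\beta\ln(n/i)>1/4$, and these satisfy $i<n^{7/8}$. Moreover $v_i\le c<2$ and $b_i\le1$. Infeasibility therefore gives
$$
0>\sum_ib_i\tilde v_i\ge\beta\big(Q_n-(1+\beta)B_n\big)-2n^{7/8}.
$$
Fix $c'\in(c,2)$. By (8), we get $Q_n\le(1+c'/\ln n)B_n$ for all large $n$. Hence
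$$
\ln Q_n-\ln Q_{n-1}\ge\frac{Q_n-Q_{n-1}}{Q_n}=\frac{B_n}{nQ_n}\ge\frac1n-\frac{c'}{n\ln n}.
$$
Summing gives $Q_n=\Omega(n/\ln^{c'}n)$. Since $B_n\ge Q_n/2$ for large $n$ and $c'<2$, this contradicts (7). ∎

## B UPPER BOUNDS FOR SCHEDULES

We analyze the schedule (4), which is decreasing and satisfies $a_t\le1/2$. Fix $\|u\|\le1$ and write
$$
L=\ln T,\qquad T_0=\lceil T/L^6\rceil,\qquad\lambda_t=\ln(T/t),\qquad A_t=\sum_{i\le t}a_i.
$$
For large $T$ we have $1/a_T\le L^3$. On $[T_0,T]$, the derivative of $\ln(1/a_t)$ with respect to $\ln t$ is $(k+o(1))/L$, and $\lambda_t\le6\ln L$. Thus, uniformly on this range,
$$
a_t/a_T=1+(k+o(1))\lambda_t/L. \tag{9}
$$
Comparison with integrals gives $\sum_{t\le T}\lambda_t=(1+o(1))T$ and $\sum_{t\le T}\lambda_t^2=(2+o(1))T$. It follows that
$$
A_T/a_T-T\le T_0L^3+(k+o(1))T/L=(k+o(1))T/L. \tag{10}
$$
In particular, $A_T=O(Ta_T)=o(T/L^k)$.

We also use summation by parts in the following form. If $\gamma_t$ is monotone on an interval of rounds and $|\gamma_t|\le G$ there, then
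$$
\Big\|\sum_t\gamma_t(w_{t+1}-w_t)\Big\|\le4G\max_{t\le T+1}\|w_t\|. \tag{11}
$$

### B.1 Hinge Loss

Let $\xi_t=y_tx_t$ and $g_t=\ell(p_t,y_t)$. Take any $\sigma\in[0,1]$, with $\sigma=0$ if $g_t=0$. The loss of $u$ is at least $\sigma(1-u^\top\xi_t)$, so
$$
r_t\le\sigma\,\xi_t^\top(u-w_t)+(1-\sigma)g_t. \tag{12}
$$

Use $\sigma_t=\min(1,g_t/a_t)$. Then $w_{t+1}-w_t=a_t\sigma_t\xi_t$ and $(1-\sigma_t)g_t\le a_t$. By (1) and (12),
$$
r_t\le\frac{u^\top(w_{t+1}-w_t)}{a_t}-\frac{E_{t+1}-E_t}{2a_t}+\frac32a_t.
$$
Whenever the learner moves, $w_t^\top\xi_t+a_t\sigma_t\le1$. So (1) gives $E_{t+1}-E_t\le2a_t$, and hence $E_t\le2A_{t-1}$.

The first terms sum to $O(\sqrt T L^3)$ by (11), and the third terms sum to $o(T/L)$. The middle terms sum to at most
$$
\sum_{t=2}^T\frac{E_t}2\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)
\le\sum_{t=2}^TA_{t-1}\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)=\frac{A_T}{a_T}-T.
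$$
Now (10) gives $R_T\le(1+o(1))T/\ln T$. ∎

### B.2 Squared Loss

In this subsection let $g_t=y_t-p_t$ be the signed residual. Put $q_t=u^\top x_t$ and $e_t=p_t-q_t$. By (1),
$$
E_{t+1}-E_t=a_t(y_t^2-p_t^2-g_t^2)+a_t^2g_t^2\le a_t(1-g_t^2/2).
$$
Thus $E_t\le t$ and $\sum_{t<T_0}g_t^2\le2T_0L^3$. The rounds before $T_0$ therefore contribute $O(T/L^3)$ to the regret.

For $T_0\le t\le T$, define
$$
b=a_T(1+2/L),\qquad\rho_t=a_t/b,\qquad c_t=(\rho_t-1)^2+\rho_ta_t.
$$
By (9), $\rho_t-1=2(\lambda_t-1)/L+o((1+\lambda_t)/L)$ uniformly. Since $\sum_{t\le T}(\lambda_t-1)^2=(1+o(1))T$, we obtain
$$
\max_{T_0\le t\le T}c_t=o(1),\qquad\sum_{t=T_0}^Tc_t\le(4+o(1))\frac T{L^2}. \tag{13}
$$

As in [2], we measure progress by the distance to $u$. We have
$$
\Delta_t:=\|w_{t+1}-u\|^2-\|w_t-u\|^2=2a_tg_te_t+a_t^2g_t^2,\qquad r_t=-2g_te_t-e_t^2.
$$
Fix $\epsilon\in(0,1)$. Completing a square gives
$$
r_t+\frac{\Delta_t}b=2(\rho_t-1)g_te_t-e_t^2+\rho_ta_tg_t^2\le\frac{c_tg_t^2}{1-\epsilon}-\epsilon e_t^2.
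$$
The bound on the label gives
$$
1\ge(g_t+p_t)^2\ge g_t^2+2g_te_t+2g_tq_t\ge(1-\epsilon)g_t^2-e_t^2/\epsilon+2g_tq_t.
$$
For large $T$, every $c_t$ is at most $\epsilon^2(1-\epsilon)^2$. Substituting the second inequality into the first then leaves a nonpositive coefficient on $e_t^2$, so
$$
r_t\le-\frac{\Delta_t}b+\frac{c_t(1-2g_tq_t)}{(1-\epsilon)^2}.
$$

The terms $-\Delta_t/b$ sum to at most $\|w_{T_0}-u\|^2/b=O(T/L^3)$. Next,
$$
c_tg_tq_t=\frac{c_t}{a_t}\,u^\top(w_{t+1}-w_t),\qquad
\frac{c_t}{a_t}=\frac{a_t}{b^2}-\frac2b+\frac1{a_t}+\frac{a_t}b.
$$
The four sequences on the right are monotone and $O(L^6)$. By (11), $|\sum_tc_tg_tq_t|=O(\sqrt T L^6)$. With (13), this yields $\limsup_T R_TL^2/T\le4/(1-\epsilon)^2$. Let $\epsilon\to0$. ∎

## C LOWER BOUNDS WITH IMPORTANCE WEIGHTS

We prove the lower bounds of Theorem 4. Suppose a step rule guarantees $R_T(u)\le f\sqrt{V_T}$ on all admissible sequences of length $T$. Lemma 3 with unit weights gives $f\ge1/2$.

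A prefix can be extended to length $T$ without decreasing its regret against a given $\|u\|\le1$. To do so, add examples of weight $1$ and label $1$, with $x\perp w$ and $u^\top x\ge0$. Therefore every prefix satisfies
$$
R_t(u)\le f\sqrt{V_t+T}. \tag{14}
$$

### C.1 Hinge Loss

Let $k=\lfloor\min\{T^{1/3}/4,\log_{264}H\}\rfloor$. It suffices to show $f=\Omega(1+k)$, so we may assume $k\ge1$.

Apply Lemma 2 to $k$ blocks of $m=\max\{k^2,\lceil\sqrt T\rceil\}$ rounds each. Give every round of block $j$ the weight $\omega_j=k\,33^j$, so that $W_j=m\omega_j$. The blocks occupy $km\le T/2$ rounds. At the end of block $j$,
$$
V_t+T\le2m\omega_j^2+m^2\le3W_j^2/k^2.
$$
If some block is not good, (14) gives $f\ge k/(16\sqrt3)\ge k/28$.

Otherwise $\|w\|\ge k/6$. Apply Lemma 3 with $u=0$ to the remaining $n\ge T/2$ rounds, using the weight $h=k^2\omega_k$. All weights are admissible, since $h=k^333^k\le264^k\le H$.

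The blocks have total weight at most $2m\omega_k\le4h\sqrt T$, and the loss of $u=0$ is $1$ on each example. Hence
$$
R_T(0)\ge\frac{hk}6\sqrt{T/2}-4h\sqrt T.
$$
Since $V_T\le Th^2$, this gives $f\ge k/9-4$. Together with $f\ge1/2$, either case implies $f=\Omega(1+k)$. ∎

### C.2 Squared Loss

Let $k=\lfloor(T/2)^{1/5}\rfloor$, and again assume $k\ge1$. Use $k$ blocks of $m=k^4$ rounds each, with weights $\omega_j=T\,33^j$. They occupy at most $T/2$ rounds. At the end of block $j$,
$$
V_t+T\le3m\omega_j^2=3W_j^2/k^4.
$$
If some block is not good, (14) gives $f\ge k^2/28$.

Otherwise $\|w\|\ge k/6$. By Lemma 3, one further example of weight $h$ adds at least $hk^2/36$ to the regret against zero. Letting $h\to\infty$ in (14) gives $f\ge k^2/36$. In both cases $f=\Omega(T^{2/5})$. ∎

## D ANALYSIS OF SAFE TRACKING

We prove Theorem 5. Note that $\|\bar w_t\|\le1$ when $M=\infty$, and that $\sum_th_t^2/N_t\le\sqrt{V_T}$ by (5).

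### D.1 Regret of the Reference

Expanding $\|S_t+z_t\|^2$ and summing by parts gives
$$
\sum_{t=1}^Tz_t^\top\bar w_t=\frac{\|S_{T+1}\|^2}{2N_T}+\frac12\sum_{t=2}^T\|S_t\|^2\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big)-\sum_{t=1}^T\frac{\|z_t\|^2}{2N_t}.
$$
We claim that, for $t\ge2$,
$$
\|S_t\|^2\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big)\ge(N_t-N_{t-1})-(\Lambda_t-\Lambda_{t-1}).
$$
If $N_t$ equals $N_{t-1}$ or $\Lambda_t$, the right side is nonpositive. Otherwise $\|S_t\|\ge N_t$, and the left side is at least $N_t-N_{t-1}$.

Since $N_1=\Lambda_1$, it follows that
$$
\sum_tz_t^\top\bar w_t\ge\frac{\|S_{T+1}\|^2}{2N_T}+\frac{N_T-\Lambda_T}2-\frac{\sqrt{V_T}}2\ge\|S_{T+1}\|-\Lambda_T.
$$
Also $\sum_tz_t^\top u\le\|S_{T+1}\|$. Weights are discarded only when $M=\infty$, and then $\xi_t^\top(u-\bar w_t)\le2$. Therefore
$$
\sum_th_t\sigma_t\,\xi_t^\top(u-\bar w_t)\le\Lambda_T+2K. \tag{15}
$$

### D.2 Total Cost of the Corrections

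Put $D_t=\mu_tm_t$. Before the scale changes from $N_t$ to $N_{t+1}$, the discrepancy is
$$
w_{t+1}-S_{t+1}/N_t=w_t-\bar w_t+\mu_t\xi_t.
$$
Since $0\le\mu_t\le m_t$, its squared norm equals
$$
\|w_t-\bar w_t\|^2-2\mu_tm_t+\mu_t^2\le\|w_t-\bar w_t\|^2-D_t.
$$
Changing the scale from $N_{t-1}$ to $N_t$ moves the discrepancy by a vector of length
$$
j_t=\|S_t\|\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big).
$$

Append to the discrepancy one more coordinate, equal to the square root of the sum of the $D_t$ so far. The resulting vector starts at zero. Its length does not increase during a step, and it increases by at most $j_t$ at a change of scale. Hence $\sum_{t\le T}D_t\le(\sum_{t=2}^Tj_t)^2$.

We bound $\sum_tj_t$ in two ways. First, substituting $\|S_t\|\le\sum_{i<t}\hat h_i$ and exchanging sums gives $\sum_tj_t\le\sum_t\hat h_t/N_t$.

Second, if $j_t>0$, then $N_{t-1}<N_t\le M$, which forces $\|S_{t-1}\|\le N_{t-1}$. Thus $\|S_t\|\le N_{t-1}+h_{t-1}\le\frac32N_{t-1}$, and
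$$
j_t\le\frac32\Big(1-\frac{N_{t-1}}{N_t}\Big)\le\frac32\ln\frac{N_t}{N_{t-1}}.
$$
Together these give $\sum_tj_t\le J$. By the Cauchy–Schwarz inequality,
$$
\sum_tD_t\le J^2,\qquad\sum_th_t\sqrt{D_t}\le J\sqrt{V_T}. \tag{16}
$$

### D.3 Hinge Loss

Write $\delta_t=\xi_t^\top(u-w_t)$, and note that $\delta_t\le\xi_t^\top(u-\bar w_t)+m_t$.

If $\sigma_t<1$, then $g_t=\sigma_t(h_t/N_t+m_t)$. So in every case $(1-\sigma_t)g_t\le h_t/N_t+\mu_t$. Using (12) and $\sigma_tm_t=\mu_t\le\sqrt{D_t}$, we get
$$
r_t\le\sigma_t\,\xi_t^\top(u-\bar w_t)+2\sqrt{D_t}+h_t/N_t.
$$
Multiplying by $h_t$, summing, and applying (15) and (16) gives the hinge bound.

### D.4 Squared Loss

With the same $\delta_t$, the loss of $u$ is $(g_t-\delta_t)^2$. Put $\bar g_t=\min(g_t,2)=2\sigma_t$. From $(g_t-\delta_t)^2\ge2\bar g_t(g_t-\delta_t)-\bar g_t^2$ we obtain
$$
r_t\le(g_t-\bar g_t)^2+2\bar g_t\delta_t\le4\sigma_t\,\xi_t^\top(u-\bar w_t)+(g_t-\bar g_t)^2+2\bar g_tm_t.
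$$

Because $|y_t|\le1$ and $\|\bar w_t\|\le1$, we have $g_t\le2+m_t$. Hence $0\le g_t-\bar g_t\le\min(m_t,g_t)\le2\mu_t$, and $(g_t-\bar g_t)^2\le2\mu_tm_t=2D_t$.

If $\mu_t=m_t$, then $\bar g_tm_t\le2\sqrt{D_t}$. Otherwise $\mu_t=g_t/2$, and $\bar g_tm_t\le2D_t$. In both cases
$$
r_t\le4\sigma_t\,\xi_t^\top(u-\bar w_t)+4\sqrt{D_t}+6D_t.
$$
Multiplying by $h_t$, summing, and applying (15) and (16) gives the squared bound and completes the proof of Theorem 5. ∎
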